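# FAST EQUILIBRIUM OF SGD WITH DEGENERATE NOISE: THREE BATCHES SUFFICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Fast Equilibrium conjecture predicts that a normalized network trained with learning rate $\eta$ and weight decay $\lambda$ equilibrates in $\tilde O(1/\eta\lambda)$ steps. Li, Wang & Wang (2024) proved a basin-wise version for the SDE model of SGD, when $\eta\le O(\lambda)$ and the gradient noise spans every tangent space of the manifold of minimizers. On a manifold of dimension $n\ge1$, that hypothesis requires at least $n+2$ batches. We replace it by a reachability condition that holds generically with three batches in every dimension, and we show that two batches are not enough. Our theorem covers discrete SGD as well as the SDE, allows any ratio $\eta/\lambda$, and is non-asymptotic. The distance to equilibrium decays exponentially on the time scale $1/\eta\lambda$ down to a power of $\eta\lambda$, and stays there for an exponentially long time. Under a bracket condition, which includes the earlier setting, that power is $(\eta\lambda)^{1/4}$, and this is optimal.

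## 1 INTRODUCTION

Normalization makes the output of a network insensitive to the length of its weight vector. The usual mathematical model is a family of batch losses $L_1,\dots,L_K$ on $\mathbb R^d\setminus\{0\}$, $d\ge2$, with $L_j(cx)=L_j(x)$ for all $c>0$. SGD with weight decay is the recursion

$$x_{k+1}=(1-\eta\lambda)x_k-\eta\nabla L_{j_k}(x_k),\tag{1}$$

where the $j_k$ are independent and uniform. Put $L=\frac1K\sum_jL_j$, and let $\sigma$ be the matrix with columns $\sigma_j=K^{-1/2}(\nabla L_j-\nabla L)$. The SDE model of (1) is

$$\mathrm dx_t=-(\eta\nabla L(x_t)+\eta\lambda x_t)\,\mathrm dt-\eta\sigma(x_t)\,\mathrm dB_t.\tag{2}$$

**Conjecture 1.1** (Li et al., 2020; informal). *The law of the network output stabilizes within $\tilde O(1/\eta\lambda)$ steps.*

Wang & Wang (2022) treated isolated minima with isotropic noise. Li et al. (2022b) treated one analytic manifold of minimizers. They first let $\eta\lambda\to0$ at a fixed rescaled time, following Katzenberger (1991) and Li et al. (2022a), and then proved that the limiting diffusion mixes.

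The work closest to ours is Li et al. (2024, Theorem 2.4). It allows several basins and $C^4$ losses, and shows that (2) stays near a local equilibrium until time $e^{c/\sqrt{\eta\lambda}}$. It is a qualitative statement about the SDE in the range $\eta\le O(\lambda)\le O(1)$. Like Li et al. (2022b), it assumes that the noise is non-degenerate along the minimizers.

Our main purpose is to dispense with that non-degeneracy. We also treat the algorithm (1) itself, remove the restriction on $\eta/\lambda$, and obtain rates.

### 1.1 NOTATIONS AND ASSUMPTIONS

Write $\Sigma=\sigma\sigma^\top$, and let $S$ be the restriction of $\operatorname{Tr}\Sigma$ to the unit sphere. We study one component $M\subset\mathbb S^{d-1}$ of minimizers at a time. Let $n=\dim M$, let $\Gamma$ be the cone over $M$, and let $U\subset\mathbb S^{d-1}$ be the basin of $M$ under gradient flow.

**Assumption 1.2.**

- **(i)** *The $L_j$ are scale invariant and $C^4$.*
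- **(ii)** *$M$ is a compact connected $C^2$ submanifold without boundary, consisting of local minimizers of $L$. Moreover $\ker\nabla^2L(y)=T_y\Gamma$ for $y\in\Gamma$.*
- **(iii)** *$S>0$ on $M$.*

Nothing is assumed about the other critical points. Let $P(y)$ be the orthogonal projection onto $T_y\Gamma$, and let $f=P\sigma$, with columns $f_j$. On $M$, the field $f_j$ is the Riemannian gradient of $K^{-1/2}L_j|_M$. We consider three conditions on these fields.

- **(C) Controllability.** The $f_j(\theta)$ span $T_\theta M$ for every $\theta\in M$.
- **(B) Brackets.** Either (C) holds, or the $L_j$ are $C^\infty$ and the $f_j$ together with their iterated Lie brackets span every $T_\theta M$.
- **(R) Reachability.** Any two points of $M$ can be joined by finitely many integral curves of the fields $fu$, $u\in\mathbb R^K$.

Condition (C) is Assumption 1.2(iii) of Li et al. (2024). We have (C) $\Rightarrow$ (B) $\Rightarrow$ (R), by the inverse function theorem and the Chow–Rashevskii theorem. If $n\ge1$, then (R) implies $S>0$ on $M$. Positivity of $S$ is therefore a separate requirement only at isolated minima. Li et al. (2024) also use it, implicitly, in choosing their lower radius $R_-$.

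### 1.2 EQUILIBRIUM WHEN THE NOISE IS DEGENERATE

Li et al. (2024) regard (C) as essential, since a degenerate diffusion might be trapped in a complicated subset of $M$. The fact that the $f_j$ are gradients lets us rule this out generically. The flow of one $f_j$ carries every point towards a zero of $f_j$, so reachability can be checked at those zeros by linear algebra (Lemma 5.1).

Several of our tools have known origins.

- The steering lemma adapts the orbit theorem of Sussmann (1973).
- Deriving minorization from controllability that is stable under perturbation follows Agrachev et al. (2007) and Raquépas (2018).
- The gradient estimate combines arguments of Bismut (1981) and Hairer & Mattingly (2008).
- Generic pairs of arbitrary vector fields are bracket generating (Lobry, 1972; see also Agrachev et al., 2016). We adapt the dimension count to gradients.
- Block sums of noise are coupled with Gaussians in Cheng et al. (2020) and Ustimenko & Beznosikov (2024).

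Earlier quantitative approximations of SGD include a finite-horizon bound near a manifold of minimizers (Gu et al., 2023) and a time-uniform bound under strong convexity (Feng et al., 2019).

## 2 STATEMENT OF MAIN RESULTS

### 2.1 PRELIMINARIES ON THE RESCALED MODEL

Put

$$\epsilon=\sqrt{\eta\lambda},\qquad z_t=(\lambda/\eta)^{1/4}x_t,\qquad \theta(z)=z/|z|,\qquad\gamma(z)=|z|^4.$$

Then (1) becomes $z_{k+1}=(1-\epsilon^2)z_k-\epsilon\nabla L_{j_k}(z_k)$, and (2) transforms in the same way. The equilibrium norm of $x_t$ has order $(\eta/\lambda)^{1/4}$, so we read every statement about a parameter-independent equilibrium, including that of Li et al. (2024), in the variable $z$.

Let $\phi_t$ be the flow of $-\nabla L$, and let $\Phi=\lim_{t\to\infty}\phi_t$. Under Assumption 1.2, $U$ is open and $\Phi$ is $C^2$ on the cone over $U$ (Arora et al., 2022, Lemma B.15). The map $\Phi$ is $1$-homogeneous and preserves norms.

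On $\Gamma$, write $H=\nabla^2L$ and $Q=\partial^2\Phi$. Expanding the identity $\partial\Phi\,\nabla L=0$ at a point of $\Gamma$ gives

$$\partial\Phi=P,\qquad PH=0,\qquad Q[v,Hv]+\tfrac12P\nabla^3L[v,v]=0.\tag{3}$$

Locally $\Gamma$ is a regular zero set of $d-n-1$ components of $\nabla L$. So $\Gamma$ is $C^3$, and $P$ and $f$ are $C^2$. By (3) and the identity $Q[Pv,w]=(\partial_{Pv}P)w$, the form $Q[v,(H+P)w]+Q[(H+P)v,w]$ is $C^1$ along $\Gamma$. Since $H+P$ is positive definite, this Lyapunov equation determines $Q$ and shows that $Q$ is $C^1$ along $\Gamma$. All these objects are smooth if the $L_j$ are.

The limiting diffusion, as in Li et al. (2022b), is

$$\mathrm dY_s=b(Y_s)\,\mathrm ds-f(Y_s)\,\mathrm dW_s,\qquad b(y)=-y+\tfrac12\sum_jQ(y)[\sigma_j,\sigma_j].\tag{4}$$

Differentiating $\Phi\circ\Phi=\Phi$ and $Pf_j=f_j$ shows that $Q[\sigma_j,\sigma_j]$ and $\partial_{f_j}f_j$ have the same normal component, namely $Q[f_j,f_j]$. Hence the Stratonovich drift of (4) is tangent to $\Gamma$, and $Y$ stays on $\Gamma$. Differentiating $|\Phi(x)|^2=|x|^2$ gives $\langle y,Q[v,v]\rangle=|v|^2-|Pv|^2$. Itô's formula then yields

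$$\frac{\mathrm d}{\mathrm ds}\gamma(Y_s)=-4\gamma(Y_s)+2S(\theta(Y_s)).\tag{5}$$

Thus the compact set $\Gamma_\#=\{y\in\Gamma:\gamma_-\le\gamma(y)\le\gamma_+\}$ is invariant whenever $0<2\gamma_-<\min_MS$ and $2\gamma_+>\max_MS$. Let $\mathcal T_s$ be the semigroup of $Y$ on $\Gamma_\#$. We extend $b$ and $f$ from a neighborhood of $\Gamma_\#$ in $\Gamma$ to compactly supported maps on $\mathbb R^d$, keeping their regularity and the identity $\sum_jf_j=0$.

### 2.2 MAIN RESULT

Let $\operatorname{dist}(\mu,\mu')$ be the supremum of $|\int\varphi\,\mathrm d\mu-\int\varphi\,\mathrm d\mu'|$ over $1$-Lipschitz $\varphi$ with $|\varphi|\le1$. This is the metric used by Li et al. (2024). It is bounded by the Wasserstein distance $\mathcal W_1$. Define

$$t_*=\frac1{4\eta\lambda}\log\Big(1+\frac{\lambda|x_0|^4}{\eta}\Big).$$

**Theorem 2.1.** *Suppose that Assumption 1.2 and (R) hold. There is a compactly supported probability measure $\nu$ on $\Gamma$, depending only on $M$ and the $L_j$, with the following properties for every compact $\Lambda\subset U$.*

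**(a)** *There are $C,c,\alpha>0$ such that, for both (1) and (2),*

$$\operatorname{dist}(\operatorname{Law}(z_t),\nu)\le C\Big(e^{-c\eta\lambda(t-t_*)}+(\eta\lambda)^\alpha+e^{-c|x_0|^2/\eta}+t\,e^{-c/\sqrt{\eta\lambda}}\Big).\tag{6}$$

*This holds for all $\eta,\lambda>0$ with $\eta\lambda\le\frac12$, all $x_0$ with $\theta(x_0)\in\Lambda$, and all $t\ge0$, with $t$ an integer in the case of (1).*

**(b)** *Under (B), and in particular under (C), one may take $\alpha=\frac14$.*

**(c)** *Suppose that $\operatorname{Tr}(H\Sigma)\not\equiv0$ on $M$, that is, the noise is not everywhere tangent to $\Gamma$. Fix $\underline\gamma>0$. There are $T,c'>0$ such that*

$$\operatorname{dist}(\operatorname{Law}(z_t),\nu)\ge c'(\eta\lambda)^{1/4}$$

*whenever $\eta\lambda$ is small enough, $\theta(x_0)\in\Lambda$, $\gamma(z_0)\ge\underline\gamma$, and $t$ is an integer in $[t_*+T/\eta\lambda,\ e^{c'/\sqrt{\eta\lambda}}]$.*

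To recover Theorem 2.4 of Li et al. (2024), recall that under their assumptions finitely many basins cover almost all of the sphere (their Lemma 2.2). Choose compact subsets of these basins with nearly full total volume. In their range of parameters and times, all four terms of (6) tend to zero, after decreasing the constant in their upper time limit.

Since $\nu$ is supported away from the origin, (6) also holds for the law of any scale-invariant network output that is Lipschitz on the sphere. This is the form in which Conjecture 1.1 is stated.

The next theorem compares the hypotheses. Fix $L$ and $M$ as in Assumption 1.2(i)–(ii). A *splitting* of $L$ is a $K$-tuple of scale-invariant functions with mean $L$. Splittings are topologized by their restrictions to the sphere.

**Theorem 2.2.** *Let $n\ge1$.*

**(a)** *If $K\le n+1$, no splitting satisfies (C).*

**(b)** *If $K\ge3$, then (R) holds on an open dense set of $C^4$ splittings. If $L$ is smooth, (B) holds on an open dense set of $C^\infty$ splittings.*

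**(c)** *For $K=2$, there are a smooth Morse–Bott loss on $\mathbb S^2$ and a non-empty $C^4$-open set of its splittings that satisfy Assumption 1.2, but for which no $\nu$ satisfies (6). The failure occurs on open sets of initial directions.*

So for every Morse–Bott loss and every $K\ge3$, fast equilibrium holds in all basins for an open dense set of splittings. At isolated minima one only needs $S>0$, which is plainly open and dense.

Below, $c$ and $C$ denote positive constants that depend only on the losses, $M$ and $\Lambda$. In Section 3 and Appendix A they may also depend on $\gamma_\pm$.

## 3 REMOVAL OF CONTROLLABILITY ASSUMPTION

**Proposition 3.1.** *Under (R), $Y$ has a unique invariant probability measure $\nu$ on $\Gamma_\#$. Its angular marginal has full support in $M$, and*

$$\sup_{y\in\Gamma_\#}\mathcal W_1(\delta_y\mathcal T_s,\nu)\le Ce^{-cs}.\tag{7}$$

*Under (B), all probability measures $\mu,\mu'$ on $\Gamma_\#$ satisfy*

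$$\mathcal W_1(\mu\mathcal T_s,\mu'\mathcal T_s)\le Ce^{-cs}\,\mathcal W_1(\mu,\mu').\tag{8}$$

By uniqueness, $\nu$ does not depend on $\gamma_\pm$. If $n=0$, the proposition follows from (5), so assume $n\ge1$. Abbreviate $\theta_s=\theta(Y_s)$ and $\gamma_s=\gamma(Y_s)$. By (5),

$$\gamma_h=e^{-4h}\gamma_0+2h\bar S_h,\qquad \bar S_h:=\frac1h\int_0^he^{-4(h-s)}S(\theta_s)\,\mathrm ds.\tag{9}$$

The following two lemmas are proved in Appendix A.

**Lemma 3.2.** *Assume (R), and let $p\in M$. There are $h,c>0$ and a neighborhood $O$ of $p$ such that*

$$\mathbb P_y(\theta_h\in\mathcal A)\ge c\operatorname{vol}(\mathcal A)^4$$

*for all $y\in\Gamma_\#$ and all Borel $\mathcal A\subset O$. If $S$ is not constant on $M$, there is also a non-degenerate interval $I$ such that $\mathbb P_y((\theta_h,\bar S_h)\in\mathcal A)\ge c\operatorname{vol}(\mathcal A)^4$ for all $y$ and all Borel $\mathcal A\subset O\times I$.*

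**Lemma 3.3.** *Assume (B). There are $s_0,C>0$ such that every $\varphi\in C^1(\Gamma_\#)$ satisfies*

$$\|\mathrm d(\mathcal T_{s_0}\varphi)\|_\infty\le\tfrac12\|\mathrm d\varphi\|_\infty+C\|\varphi\|_\infty.$$

*Proof of Proposition 3.1.* Suppose that two probability measures $\mu,\mu'$ both give mass at least $c\operatorname{vol}(\mathcal A)^4$ to each Borel subset $\mathcal A$ of a set $O'$. For any Borel set $\mathcal B$, either $\mathcal B$ or its complement contains half the volume of $O'$. Hence

$$\mu(\mathcal B)-\mu'(\mathcal B)=1-\mu(\mathcal B^c)-\mu'(\mathcal B)\le1-c(\operatorname{vol}(O')/2)^4.\tag{10}$$

*Case 1: $S$ is not constant on $M$.* If $|\gamma(y)-\gamma(y')|\le h|I|$, the intervals $e^{-4h}\gamma(y)+2hI$ and $e^{-4h}\gamma(y')+2hI$ overlap in length at least $h|I|$. By Lemma 3.2, (9) and (10), the total variation distance between $\delta_y\mathcal T_h$ and $\delta_{y'}\mathcal T_h$ is then at most $1-c$.

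Choose an integer $j$ and a non-degenerate subinterval $I'\subset I$ with

$$e^{-4jh}\gamma_++\frac{2h|I'|}{1-e^{-4h}}\le h|I|.$$

From any starting point, with probability bounded below, the average in (9) falls in $I'$ on each of $j$ successive periods of length $h$. On this event, $\gamma_{jh}$ lies in an interval of length at most $h|I|$ that does not depend on the starting point. Thus any two of the laws $\delta_y\mathcal T_{(j+1)h}$ are at total variation distance at most $1-c$. Dobrushin's contraction argument gives a unique $\nu$ and exponential convergence in total variation. This implies (7).

*Case 2: $S$ is constant on $M$.* The slice $\{\gamma=S/2\}$ is invariant. On it, Lemma 3.2 and (10) give exponential convergence to a measure $\nu$. For a general starting point, $Y_{s-u}$ is within $Ce^{-4(s-u)}$ of the slice. Couple it synchronously with its radial projection onto the slice for the remaining time $u$. This gives

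$$\mathcal W_1(\delta_y\mathcal T_s,\nu)\le Ce^{-4(s-u)+Cu}+Ce^{-cu}.$$

Taking $u$ to be a small multiple of $s$ proves (7), and hence uniqueness.

In both cases, full support follows by integrating the first bound of Lemma 3.2 against $\nu$.

Now assume (B), and put $D_j=\|\mathrm d(\mathcal T_{js_0}\varphi)\|_\infty$. The intrinsic and Euclidean distances on $\Gamma_\#$ are comparable. Apply Lemma 3.3 to $\mathcal T_{js_0}\varphi-\int\varphi\,\mathrm d\nu$ and use (7). This gives $D_{j+1}\le\frac12D_j+Ce^{-cj}D_0$, so $D_j\le Ce^{-c'j}D_0$. Synchronous coupling handles the intermediate times. Approximation of Lipschitz functions by $C^1$ functions and Kantorovich duality now give (8). $\square$

## 4 REMOVAL OF SDE APPROXIMATION AND PARAMETER RESTRICTION

The two propositions in this section use only Assumption 1.2, and they hold for both (1) and (2). We observe the process at integer times. Define

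$$k_0=\big\lceil\epsilon^{-2}\max\{1-\gamma(z_0),\tfrac14\log\gamma(z_0)\}\big\rceil,\qquad k_1=k_0+\lceil\epsilon^{-3/2}\rceil.$$

Note that $k_1\le t_*+C\epsilon^{-2}$.

**Proposition 4.1.** *There are constants $\gamma_\pm$ and a compact set $\Lambda'\subset U$ with the following property. If $\theta(x_0)\in\Lambda$, and both $\epsilon$ and $\eta/|x_0|^2$ are small enough, there is an integer-valued stopping time $\tau$ such that:*

1. *$\mathbb P(\tau\le k)\le p_k:=Ce^{-c|x_0|^2/\eta}+C(k+1)e^{-c/\epsilon}$.*
2. *$\theta(z_k)\in\Lambda'$ for $k<\tau$, and $\Phi(z_k)\in\Gamma_\#$ for $k_0\le k<\tau$.*
3. *The distance $r_k=|z_k-\Phi(z_k)|$ satisfies $\mathbb E[r_k^6;\tau>k]\le C\epsilon^3$ for $k\ge k_1$.*

Fix $y_*\in\Gamma_\#$. For $k\ge k_0$, let $\hat z_k=\Phi(z_k)$ if $k<\tau$, and $\hat z_k=y_*$ otherwise. Let $\pi_k$ be the law of $\hat z_k$.

**Proposition 4.2.** *In the same setting, for $k\ge k_1$ and $j\ge0$,*

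$$\mathcal W_1(\pi_{k+j},\pi_k\mathcal T_{j\epsilon^2})\le C\sqrt\epsilon\,e^{C_1j\epsilon^2}+Cp_{k+j}.$$

The proofs are in Appendices B and C.

*Proof of Theorem 2.1(a) and (b).* Since $\operatorname{dist}\le2$, the bound (6) holds with a large $C$ if $t\le k_1$, or if $\epsilon$ or $\eta/|x_0|^2$ exceeds a fixed constant. In the remaining case put $k=\lfloor t\rfloor\ge k_1$. For the SDE, $\mathbb E[|z_t-z_k|;\tau>k]\le C\epsilon$. Proposition 4.1 therefore gives, for both models,

$$\operatorname{dist}(\operatorname{Law}(z_t),\nu)\le\mathcal W_1(\pi_k,\nu)+C\sqrt\epsilon+2p_k.$$

For $0\le j\le k-k_1$, Proposition 4.2 and (7) give

$$\mathcal W_1(\pi_k,\nu)\le C\big(\sqrt\epsilon\,e^{C_1j\epsilon^2}+e^{-cj\epsilon^2}+p_k\big).$$

Take $j=\min\{k-k_1,\lfloor\epsilon^{-2}\log(1/\epsilon)/(4C_1)\rfloor\}$. Then

$$\mathcal W_1(\pi_k,\nu)\le C\big(\epsilon^{1/4}+\epsilon^{c/(4C_1)}+e^{-c\epsilon^2(k-k_1)}+p_k\big),\tag{11}$$

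which proves (a).

Under (B), choose $s_1$ so that the factor $Ce^{-cs}$ in (8) is at most $\frac12$ for $s\ge s_1$. Put $j=\lceil s_1\epsilon^{-2}\rceil$. For $k_1\le i\le k-j$, Proposition 4.2 gives

$$\mathcal W_1(\pi_{i+j},\nu)\le\tfrac12\mathcal W_1(\pi_i,\nu)+C(\sqrt\epsilon+p_k).$$

Iterating yields $\mathcal W_1(\pi_k,\nu)\le C(e^{-c\epsilon^2(k-k_1)}+\sqrt\epsilon+p_k)$. Since $\sqrt\epsilon=(\eta\lambda)^{1/4}$, this proves (b). $\square$

Part (c) is proved in Appendix C.3.

## 5 GENERICITY AND EXAMPLES

Put $g_j=(L_j-L)|_M$. Gradients and Hessians of the $g_j$ are Riemannian.

**Lemma 5.1.** *Suppose that at every critical point $p$ of $g_1$, the vectors*

$$(\operatorname{Hess}_pg_1)^i\,\nabla g_2(p),\qquad0\le i<n,\tag{12}$$

*form a basis of $T_pM$. Then (R) holds. The hypothesis is $C^2$-open.*

This is Kalman's rank condition, imposed only at the critical points of one batch loss.

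*Proof.* Let $\mathcal G$ be the group generated by the flows of the fields $fu$. The flow of $\nabla g_1$ fixes $p$ and has derivative $e^{t\operatorname{Hess}_pg_1}$ there. The push-forwards of $\nabla g_2$ by this flow therefore span $T_pM$. Their flows lie in $\mathcal G$. Composing $n$ of them and applying the inverse function theorem shows that the orbit of $p$ is open.

Every trajectory of $\nabla g_1$ accumulates at a critical point, and so enters one of these open orbits. Hence all orbits are open. Since $M$ is connected, there is only one.

Finally, the hypothesis says that $|\nabla g_1|$ plus the Gram determinant of (12) is positive on the compact set $M$. This is an open condition. $\square$

**Example.** On the unit sphere in $\mathbb R^d$, $d\ge n+2$, let

$$L=\sum_{i>n+1}\theta_i^2,\qquad L_1=L+\sum_ii\,\theta_i^2,\qquad L_2=L+\sum_i\theta_i,\qquad L_3=3L-L_1-L_2.$$

Here $M=\mathbb S^n$, and the critical points of $g_1$ are the $\pm e_i$ with $i\le n+1$. At each, the Hessian has the distinct eigenvalues $2(j-i)$, $j\ne i$, and $\nabla g_2$ has component $1$ along each eigenvector $e_j$. By Vandermonde's determinant, (12) is a basis. So Theorem 2.1 applies for every $n$, although the noise has rank at most two.

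*Proof of Theorem 2.2.* **(a)** At a maximum of $g_1$ we have $f_1=0$ and $\sum_{j\ge2}f_j=0$. The rank of $f$ there is at most $K-2<n$.

**(b)** We may perturb $L_1$ and $L_2$ freely and compensate in $L_3$. Make three small perturbations.

1. Add a generic linear function on the sphere to $L_1$. By Sard's theorem, $g_1$ becomes a Morse function.
2. Add cut-off quadratic forms centered at its finitely many critical points, so that each Hessian has simple spectrum.
3. Add a generic linear function to $L_2$, so that $\nabla g_2(p)$ has a non-zero component along every eigenvector at every such point $p$.

Now (12) is a basis, and Lemma 5.1 gives the $C^4$ statement.

In the smooth case (B) is open by compactness, so it remains to prove density. Start from a splitting as just constructed, and put $X=\nabla g_1$. At a zero $p$ of $X$,

$$\operatorname{ad}_X^i\nabla g_2(p)=(-\operatorname{Hess}_pg_1)^i\nabla g_2(p).$$

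So the brackets span at these points, and they still do after a small change of $g_2$.

Let $\mathcal V$ be the space of polynomials on $\mathbb R^d$ of degree at most $2n$. Near a point $\theta$ with $X(\theta)\ne0$, choose coordinates in which $X=\partial_1$, and let $\mathsf g$ be the metric tensor. For $q\in\mathcal V$,

$$\operatorname{ad}_X^i\nabla q=\partial_1^i(\mathsf g^{-1}\mathrm dq)=\mathsf g^{-1}\partial_1^i\mathrm dq+(\text{terms in }\partial_1^l\mathrm dq,\ l<i).$$

The covectors $\partial_1^i\mathrm dq(\theta)$, $0\le i<2n$, can be prescribed independently. Hence the affine map $q\mapsto(\operatorname{ad}_X^i\nabla(g_2+q)(\theta))_{0\le i<2n}$ is onto the space of $n\times2n$ matrices.

The matrices of rank less than $n$ form finitely many submanifolds of codimension at least $n+1$. So do the corresponding pairs $(\theta,q)$ in $\{X\ne0\}\times\mathcal V$. Their projection to $\mathcal V$ therefore has measure zero. Any small $q$ outside this projection gives (B).

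**(c)** On $\mathbb S^2$, let $L=\frac12\theta_3^2(3-2\theta_1^2)$. Its critical set consists of the equator $M$, a Morse–Bott minimum, and the poles, which are non-degenerate maxima. Let $\omega$ be the longitude. On $M$ we have $H=\kappa(\omega)e_3e_3^\top$ with $\kappa=2-\cos2\omega$.

Take $L_{1,2}=L\pm g$, where $g$ is $C^4$-close to $2\theta_1\theta_2+\theta_3$. Then $g|_M$ is close to $\sin2\omega$ and $\partial_3g$ is close to $1$ on $M$, so $S>0$ there. By homogeneity, the longitude of $Y$ solves

$$\mathrm d\omega=\gamma^{-1}\bar b(\omega)\,\mathrm ds+\gamma^{-1/2}g'(\omega)\,\mathrm d\tilde W$$

with $\bar b$ Lipschitz. At a zero of $g'$ the noise is parallel to $e_3$, and (3) gives

$$\bar b=-(\partial_3g)^2\,\frac{\kappa'}{4\kappa}.$$

The zeros of $g'$ bound two disjoint closed arcs, close to $[-\frac\pi4,\frac\pi4]$ and $[\frac{3\pi}4,\frac{5\pi}4]$. At all four endpoints, $\bar b$ points into the arc. Both arcs are therefore invariant. Indeed, for a right endpoint $\omega_+$, Itô's formula and Gronwall's inequality give $\mathbb E(\omega_s-\omega_+)_+^2=0$, and left endpoints are treated in the same way.

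Now let $\eta=\lambda\to0$ and $|x_0|=1$, so that $k_0=0$. Because $\partial\Phi\,\nabla L=0$, the increments of $\Phi(z_k)$ before $\tau$ have conditional mean and second moment $O(\epsilon^2)$. (Apply (18) below to a compactly supported $C^2$ map that agrees with $\Phi$ near the region in Proposition 4.1.) Since $k_1\epsilon^2\to0$, it follows that $\hat z_{k_1}\to\Phi(x_0)$ in probability.

Suppose $\Phi(x_0)$ is interior to one of the arcs, and put $t=\lfloor\epsilon^{-2}\log\log(1/\epsilon)\rfloor$. By Propositions 4.1 and 4.2, the law of $z_t$ is within $o(1)$ of a measure on the part of $\Gamma_\#$ over that arc. The two arcs thus give two non-empty open sets of initial directions in $U$ whose laws remain a positive distance apart. The right side of (6) tends to zero at this $t$, so no single $\nu$ satisfies it. $\square$

## 6 CONCLUSION

Fast equilibrium does not need noise in every direction along the minimizers. It suffices that the gradient flows of the batch losses connect them, and generically three batches achieve this.

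Some questions remain open. Our genericity statement concerns all splittings of a loss, rather than those realized by a fixed architecture. If $n\ge1$ and every batch loss is constant on $M$, then (R) fails, as does (C). We also do not know whether $\alpha=\frac14$ holds under (R) alone, or how the constants depend on the dimension.

## A PROOFS FOR SECTION 3

### A.1 STEERING

Consider the control system $\dot\vartheta=f(\vartheta)u$ on $M$, over the time interval $[0,1]$.

**Lemma A.1.** *Assume (R). Any point can be steered to any other by a step function $u$ whose size and number of steps are uniformly bounded. For each $p\in M$ there is a $C^1$ embedding $\psi:[-3,3]^n\to M$ with $\psi(0)=p$, such that $p$ is steered to $\psi(a)$ by a step function with fixed jump times and values affine in $a$.*

*Proof.* The group $\mathcal G$ generated by the flows of the fields $fu$ consists of $C^2$ diffeomorphisms, and it is transitive by (R). The $C^1$ fields $g_*(fu)$, $g\in\mathcal G$, span a $\mathcal G$-invariant distribution, which therefore has constant rank. The flows of these fields lie in $\mathcal G$, so they preserve the distribution, and it is involutive. By Frobenius' theorem, the single orbit $M$ lies in one leaf. Thus the rank is $n$.

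Choose such fields $X_1,\dots,X_n$ forming a basis at $p$. After scaling them down, $\psi(a)=e^{a_1X_1}\cdots e^{a_nX_n}p$ is an embedding. Each factor has the form $g\,e^{a_ifu}g^{-1}$, which gives the required control.

Every point of $M$ has a neighborhood that one element of $\mathcal G$ maps into the image of $\psi$. From there, a reversed control leads to $p$. Compactness gives uniformly bounded controls from every point to $p$, and by reversal from $p$ to every point. $\square$

### A.2 PROOF OF LEMMA 3.2

We prove the second assertion, which implies the first when $S$ is not constant. When $S$ is constant, the same proof with the last coordinate deleted gives the first assertion.

*Step 1: a family of controls.* Choose $p_\pm\in M$ with $S(p_-)<S(p_+)$. Put $m=n+1$ and $\mathcal Q=[-2,2]^m$. For $q=(a,v)\in\mathcal Q$ and $0<\iota<\frac18$, let $u_q$ be the control that steers

- $\theta(y)$ to $p_-$ during $[0,\iota]$;
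- $p_-$ to $p_+$ during $[\frac12-\frac v8,\frac12-\frac v8+\iota]$;
- $p_+$ to $\psi(a)$, through $p$, during $[1-\iota,1]$;

and that vanishes at all other times. For fixed $\iota$, these controls are bounded and $q\mapsto u_q$ is Lipschitz into $L^1$, uniformly in $y$. The outcome $F^0(q)=(\vartheta_1,\int_0^1S(\vartheta_s)\,\mathrm ds)$ is Lipschitz in $q$. It lies within $3\iota\max_MS$ of

$$\Xi(q)=\Big(\psi(a),\ (\tfrac12-\tfrac v8)S(p_-)+(\tfrac12+\tfrac v8)S(p_+)\Big).$$

The map $\Xi$ embeds $[-3,3]^m$ in $M\times\mathbb R$. Put $O\times I=\Xi([-1,1]^m)$. There is $\rho>0$ such that, if $F:\mathcal Q\to M\times\mathbb R$ is continuous and within $2\rho$ of $\Xi$, then $\Xi^{-1}\circ F$ is defined and moves each coordinate by at most $1$. Brouwer's fixed point theorem then gives $F(\mathcal Q)\supset O\times I$. Fix $\iota$ so that $|F^0-\Xi|\le\rho$.

*Step 2: adding the noise.* Let $F(q)$ be the value of $(\theta_h,\bar S_h)$ when (4) is driven by $W_s-|y|^2\int_0^{s/h}u_q$ in place of $W_s$. After rescaling time by $h$, the equation is

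$$\mathrm d\tilde Y=|y|^2f(\tilde Y)u_q\,\mathrm ds+h\,b(\tilde Y)\,\mathrm ds-\sqrt h\,f(\tilde Y)\,\mathrm d\tilde W,\qquad0\le s\le1.$$

For $h=0$ its solution is $|y|\vartheta_s$, because $f$ is $(-1)$-homogeneous. The Burkholder and Gronwall inequalities give, uniformly in $y$ and $h\le1$,

$$\|F(q)-F^0(q)\|_{L^{2m}}\le C\sqrt h,\qquad\|F(q)-F(q')\|_{L^{2m}}\le C|q-q'|.$$

By Kolmogorov's continuity criterion and scaling, $F$ has a continuous version with

$$\|\operatorname{diam}F(R)\|_{L^{2m}}\le Cl\quad\text{for every subcube }R\text{ of side }l.\tag{13}$$

Summing over a grid with $l\asymp\sqrt h$ gives $\mathbb E\sup_{\mathcal Q}|F-F^0|^{2m}\le Ch^{m/2}$. So we can fix $h$, independently of $y$, such that $F(\mathcal Q)\supset O\times I$ with probability at least $\frac12$.

*Step 3: the lower bound.* Let $\mathcal A\subset O\times I$ be compact, and divide $\mathcal Q$ into cubes $R$ of side $l$. On the event just found, the sets $F(R)$ that meet $\mathcal A$ cover it. By (13) and Cauchy–Schwarz,

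$$\tfrac12\operatorname{vol}(\mathcal A)\le C\sum_R\mathbb E\big[(\operatorname{diam}F(R))^m;\,F(R)\cap\mathcal A\ne\emptyset\big]\le C\sum_Rl^m\,\mathbb P(F(R)\cap\mathcal A\ne\emptyset)^{1/2}.$$

As $l\to0$, the right side tends to $C\int_{\mathcal Q}\mathbb P(F(q)\in\mathcal A)^{1/2}\mathrm dq$, since $F$ is continuous and $\mathcal A$ is closed. The shifts of $W$ have squared Cameron–Martin norm at most $C/h$. The Cameron–Martin formula and Cauchy–Schwarz give

$$\mathbb P(F(q)\in\mathcal A)\le e^{C/h}\,\mathbb P_y((\theta_h,\bar S_h)\in\mathcal A)^{1/2}.$$

This proves the bound for compact sets. Inner regularity extends it to Borel sets. $\square$

### A.3 PROOF OF LEMMA 3.3

Let $J_s=\partial Y_s/\partial y$. It is invertible and maps $T_y\Gamma$ onto $T_{Y_s}\Gamma$. We use the following standard facts about SDEs with $C^1_b$ coefficients (see Nualart, 2006, Chapters 1–2). The Malliavin derivative in the direction $w\in L^2([0,s];\mathbb R^K)$ is

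$$D_wY_s=-J_s\int_0^sJ_u^{-1}f(Y_u)w_u\,\mathrm du.$$

Both $J_s$ and $DY_s$ depend continuously on $y$ in $L^2$. If $w$ is a smooth cylindrical random direction, then $\mathbb E[\mathrm d\varphi(D_wY_s)]=\mathbb E[\varphi(Y_s)\delta(w)]$, where the Skorokhod integral $\delta(w)$ is integrable.

The range of $DY_s$ is $J_s\mathcal R_s$, where

$$\mathcal R_s=\operatorname{span}\{J_u^{-1}f_j(Y_u):u\le s,\ j\le K\}\subset T_y\Gamma.$$

Let $\mathcal H_y=T_y\Gamma\cap y^\perp$, a hyperplane in $T_y\Gamma$.

*Step 1: for $s>0$, almost surely $J_u^{-1}\mathcal H_{Y_u}\subset\mathcal R_s$ for all $u\le s$.* Under (C) this is immediate. In the smooth case we use Bismut's argument. By Blumenthal's law, $\mathcal R_{0+}=\bigcap_{s>0}\mathcal R_s$ is deterministic, and $\mathcal R_u=\mathcal R_{0+}$ up to a positive stopping time.

Let $v\perp\mathcal R_{0+}$. Up to that time, $\langle v,J_u^{-1}X(Y_u)\rangle$ vanishes for $X=f_j$. Whenever this semimartingale vanishes, so does its martingale part, whose integrands are $\pm\langle v,J_u^{-1}[f_j,X](Y_u)\rangle$. By induction, $v$ is orthogonal to all iterated brackets at $y$. Thus $\mathcal H_y\subset\mathcal R_{0+}$. The Markov property at rational $u<s$, and continuity in $u$, finish the step.

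*Step 2: for unit $v\in T_y\Gamma$, almost surely*

$$\inf_w|J_sv-D_wY_s|\le C_2e^{-4s},\qquad C_2=(\gamma_+/\gamma_-)^{3/4}.\tag{14}$$

If $\mathcal R_s=T_y\Gamma$, the left side is zero. Otherwise Step 1 forces $\mathcal R_s=\mathcal H_y$ and $J_u\mathcal H_y=\mathcal H_{Y_u}$ for all $u\le s$. Differentiating (5), the quantity $\chi_u(v)=\mathrm d\gamma(J_uv)$ satisfies

$$\partial_u\chi_u(v)=-4\chi_u(v)+2\,\mathrm d(S\circ\theta)(J_uv).$$

For $v\in\mathcal H_y$ we have $\chi_u(v)\equiv0$, so $\mathrm d(S\circ\theta)$ vanishes on $\mathcal H_{Y_u}$. It also vanishes on the radial direction. Hence $\chi_s(v)=e^{-4s}\chi_0(v)$ for every $v\in T_y\Gamma$. The distance from $J_sv$ to $J_s\mathcal R_s=\mathcal H_{Y_s}$ equals $|\chi_s(v)|/(4|Y_s|^3)$, and (14) follows.

*Step 3: integration by parts.* Fix $s=s_0$ with $C_2e^{-4s}\le\frac14$, and fix $(y,v)$. The minimizer of least norm in (14) is measurable. Truncate it, and then approximate it in $L^2$. This yields a smooth cylindrical $w$ with

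$$\mathbb E|J_sv-D_wY_s|<\tfrac12.$$

The same $w$ works in a neighborhood of $(y,v)$. By compactness, finitely many $w$ serve for all unit tangent vectors over $\Gamma_\#$. The lemma now follows from

$$\partial_v\mathcal T_s\varphi(y)=\mathbb E[\mathrm d\varphi(J_sv-D_wY_s)]+\mathbb E[\varphi(Y_s)\delta(w)].\qquad\square$$

## B EXITING TIME WITH A VARYING EFFECTIVE LEARNING RATE

Write $\theta_k=\theta(x_k)$, $a_k=\eta/|x_k|^2$ and $A_k=a_k^{-2}=\epsilon^{-2}\gamma(z_k)$. Let $\beta=1-\epsilon^2$ for (1), and $\beta=e^{-\epsilon^2}$ for (2). Conditional expectation given the past at time $k$ is denoted by $\mathbb E_k$.

### B.1 A LYAPUNOV FUNCTION

Put $\ell=L-L|_M$. Choose a compact tubular neighborhood $\mathcal N\subset U$ of $M$ on which $\ell$ and $|\nabla L|^2$ are both comparable to the squared distance to $M$. Choose $q>0$ with $\ell>3q$ on $\partial\mathcal N$. Let $\chi$ be smooth and non-decreasing, with $\chi(s)=s$ on $[0,1]$ and $\chi=2$ on $[3,\infty)$. Set $V^0=\chi(\ell/q)$ on $\mathcal N$, and $V^0=2$ elsewhere.

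On $U$, the function $V^0$ decreases to zero along the flow. So for some fixed $T$, the $C^3$ function $V=V^0\circ\phi_T$ is at most $\frac12$ on $\Lambda$. Extend $V$ by scale invariance. The closure $\Lambda'$ of $\{V<1\}$ in the sphere is a compact subset of $U$. On $\Lambda'$,

$$\langle\nabla V,\nabla L\rangle\ge cV,\qquad|\nabla V|^2+|\theta-\Phi(\theta)|^2\le CV,\qquad S+V\ge c.\tag{15}$$

The first inequality holds because its left side equals $q^{-1}|\nabla L|^2\circ\phi_T$. For the others, $\phi_T$ is a diffeomorphism fixing $M$, so $V$ is comparable to the squared distance to $M$. Write $V_k=V(\theta_k)$.

**Lemma B.1.** *There is $\kappa\in(0,1]$ such that, if $V_k<1$ and $a_k\le1$, then*

$$\mathbb E_ke^{\mu(V_{k+1}-V_k)}\le e^{\mu a_k(-cV_k+Ca_k)}\qquad\text{for }0\le\mu\le\kappa/a_k,\tag{16}$$

$$A_{k+1}=\beta^4A_k+\zeta_k,\qquad0\le\zeta_k\le C,\qquad\mathbb E_k\zeta_k\ge cS(\theta_k)-Ca_k.\tag{17}$$

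*Proof.* Put $a=a_k$. For (1), we have $x_{k+1}=\beta|x_k|(\theta_k-ag/\beta)$ with $g=\nabla L_{j_k}(\theta_k)\perp\theta_k$. Hence $\zeta_k=2\beta^2|g|^2+a^2|g|^4$, which gives (17). Also

$$V_{k+1}-V_k\le-(a/\beta)\langle\nabla V,g\rangle+Ca^2.$$

By (15) and Hoeffding's lemma, the logarithm of the left side of (16) is at most

$$-c\mu aV_k+C\mu^2a^2V_k+C\mu a^2.\tag{$*$}$$

For small $\kappa$, the first term absorbs the second.

For (2), Itô's formula gives $\mathrm dA_t=(-4\epsilon^2A_t+2S(\theta_t))\,\mathrm dt$. The process $\tilde x_s=e^{\epsilon^2s}x_{k+s}/|x_k|$, $0\le s\le1$, therefore has norm at least $1$. It solves

$$\mathrm d\tilde x=-ae^{2\epsilon^2s}\big(\nabla L(\tilde x)\,\mathrm ds+\sigma(\tilde x)\,\mathrm dB\big),$$

and $\nabla L$ and $\sigma$ are bounded on $\{|x|\ge1\}$. So $Z=a^{-1}\sup_s|\tilde x_s-\theta_k|$ is uniformly sub-Gaussian, and $\mathbb E_ke^{uZ}\le e^{Cu}$ for bounded $u\ge0$. Since $S$ is Lipschitz, (17) follows.

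By Itô's formula and (15),

$$V_{k+1}-V_k\le-caV_k+\mathcal M_1+Ca^2(1+Z),\qquad\langle\mathcal M\rangle_1\le Ca^2(V_k+aZ),$$

where $\mathcal M$ is a martingale. Use Cauchy–Schwarz and $\mathbb E_ke^{2\mu\mathcal M_1-2\mu^2\langle\mathcal M\rangle_1}\le1$. This gives the bound $(*)$ again. $\square$

### B.2 PROOF OF PROPOSITION 4.1

Put $N_k=\min\{A_0+k,\epsilon^{-2}\}$, a non-decreasing sequence. Define

$$\tau=\min\{k:V_k\ge1\text{ or }A_k<\delta N_k\},$$

where $\delta\in(0,1]$ is fixed in Step 1, independently of $N_0$. By hypothesis $N_0$ is large. So before $\tau$, the quantity $a_k\le(\delta N_0)^{-1/2}$ is as small as we need.

*Step 1: the norm is rarely too small.* The noise may vanish away from $M$, so we correct $\zeta_j$ by setting

$$\zeta_j'=\zeta_j+\frac\kappa{2a_j}(V_j-V_{j+1}).$$

Let $j<\tau$ and $w\in[0,1]$. Since $\zeta_j$ is bounded and non-negative, $\mathbb E_je^{-2w\zeta_j}\le e^{-cw\mathbb E_j\zeta_j}$. Combine this with (16) for $\mu=w\kappa/a_j$, using Cauchy–Schwarz. By (15) and (17),

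$$\mathbb E_je^{-w\zeta'_j}\le e^{-w(c(S(\theta_j)+V_j)-Ca_j)}\le e^{-c_1w}.$$

Fix $k\ge1$, put $w_j=\beta^{4(k-1-j)}$, and work on $\{\tau\ge k\}$. By (17), the sequence $w_j/a_j$, $j<k$, is non-decreasing. Since $0\le V_j<1$ for $j<k$, summation by parts gives

$$\sum_{j<k}\frac{w_j}{a_j}(V_j-V_{j+1})\le\frac1{a_{k-1}}\le A_{k-1}\le16A_k.$$

As $A_k=\beta^{4k}A_0+\sum_{j<k}w_j\zeta_j$, we obtain $9A_k\ge\beta^{4k}A_0+\sum_{j<k}w_j\zeta'_j$. Successive conditioning yields

$$\mathbb E[e^{-9A_k};\tau\ge k]\le\exp\Big(-\beta^{4k}A_0-c_1\sum_{j<k}\beta^{4j}\Big)\le e^{-c_2N_k}.$$

For the last inequality, use $\beta^{4j}\ge c$ for $j\le\epsilon^{-2}$. With $\delta=\min\{1,c_2/18\}$, Markov's inequality gives

$$\mathbb P(\tau=k,\ A_k<\delta N_k)\le e^{-c_2N_k/2}.$$

*Step 2: the direction rarely escapes.* Put $\mu_k=\kappa\sqrt{\delta N_k}$ and $G_k=\exp(\mu_k(\min\{V_k,1\}-1))$. Since $\mu_k$ is non-decreasing, $G_{k+1}\le e^{\mu_k(V_{k+1}-1)}$.

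For $k<\tau$ we may use (16) with $\mu=\mu_k$. It gives $\mathbb E_kG_{k+1}\le G_k$ if $V_k\ge\frac12$, and $\mathbb E_kG_{k+1}\le Ce^{-\mu_k/2}$ otherwise. Also $G_0\le e^{-\mu_0/2}$. Therefore

$$\mathbb P(\tau\le k,\ V_\tau\ge1)\le\mathbb EG_{k\wedge\tau}\le C\sum_{j\le k}e^{-\mu_j/2}.$$

Together, the two steps give

$$\mathbb P(\tau\le k)\le C\sum_{j\le k}e^{-c\sqrt{N_j}}\le Ce^{-c'\sqrt{A_0}}+C(k+1)e^{-c/\epsilon}.$$

This is assertion 1.

*Step 3: concentration near $\Gamma_\#$.* Let $k_0\le k<\tau$. Then $N_k=\epsilon^{-2}$, and (17) gives

$$\delta\le\gamma(z_k)\le e^{-4\epsilon^2k}\gamma(z_0)+C\le1+C.$$

This proves assertion 2, for suitable $\gamma_\pm$, and shows that $a_k\asymp\epsilon$. For $\mu\le\mu_*:=\kappa\sqrt\delta/\epsilon$, inequality (16) now reads

$$\mathbb E_ke^{\mu V_{k+1}}\le\exp\big(\mu(1-c\epsilon)V_k+C\mu\epsilon^2\big).$$

Iterating back to $k_0$, we get for $k\ge k_1$

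$$\mathbb E[e^{\mu_*V_k};\tau>k]\le\exp\big(\mu_*(1-c\epsilon)^{k-k_0}+C\mu_*\epsilon\big)\le C.$$

Since $r_k^2\le CV_k$ by (15), assertion 3 follows. $\square$

## C QUANTITATIVE KATZENBERGER LIMIT

### C.1 ONE-STEP EXPANSION

Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto the vectors with coordinate sum zero. Then $\sigma\Pi=\sigma$ and $f\Pi=f$. Put $\xi_i=\sqrt K\,\Pi e_{j_i}$ for (1), and $\xi_i=\Pi(B_{i+1}-B_i)$ for (2). In both cases the $\xi_i$ are i.i.d. and centered, with covariance $\Pi$.

For $k_0\le i<\tau$,

$$z_{i+1}-z_i=-\epsilon\nabla L(z_i)-\epsilon\sigma(z_i)\xi_i-\epsilon^2z_i+R_i,\tag{18}$$

where $(\mathbb E_i|R_i|^p)^{1/p}\le C_p\epsilon^2$ for all $p\ge1$, and $|\mathbb E_iR_i|\le C(\epsilon^2r_i+\epsilon^3)$.

Indeed, $R_i=0$ for (1). For (2), the bound $|z_{i+s}|\ge\beta|z_i|$ keeps $\nabla L$, $\sigma$ and their derivatives bounded for $0\le s\le1$. So $z_{i+s}-z_i$ is $O(\epsilon)$ in every $L^p$, which gives the first estimate. Since $|\nabla L(z_i)|\le Cr_i$, Itô's formula gives $|\mathbb E_i\nabla L(z_{i+s})-\nabla L(z_i)|\le C(\epsilon r_i+\epsilon^2)$, which gives the second.

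The map $\Phi$ is only known to be $C^2$, which is not enough for a rate. We replace it using Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4). That theorem says that a 2-jet on a compact set, whose Taylor remainders of orders $0,1,2$ are $O(|y-y'|^3)$, $O(|y-y'|^2)$ and $O(|y-y'|)$, extends to a $C^2_b$ map with Lipschitz second derivative.

The jet $(y,P(y),Q(y))$ on $\Gamma_\#$ satisfies these conditions. To see this, join $y$ to $y'$ in $\Gamma_\#$ by a curve of length $O(|y-y'|)$. Integrate $\mathrm dP=Q[\mathrm dy,\cdot]$ and then $\mathrm dy=P\,\mathrm dy$ along it, using that $Q$ is Lipschitz. Call the extension $\Psi$.

Taylor expansion at $\hat z_i$, together with (3), gives

$$|\Psi(z_i)-\hat z_i|+|\partial\Psi(z_i)-P(\hat z_i)|+|\partial^2\Psi(z_i)-Q(\hat z_i)|\le Cr_i,\qquad|\partial\Psi(z_i)\nabla L(z_i)|\le Cr_i^3.$$

By (18), the conditional second moment matrix of $z_{i+1}-z_i$ is $\epsilon^2\Sigma(\hat z_i)+O(\epsilon^2r_i+\epsilon^3)$. Put $y_i=\Psi(z_i)$. Expanding $\Psi$ to second order, and using $P(y)y=y$, we obtain

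$$y_{i+1}=y_i+\epsilon^2b(y_i)-\epsilon f(y_i)\xi_i+R'_i+R''_i.\tag{19}$$

Here $\mathbb E_iR'_i=0$, the term $R''_i$ is known at time $i$, and

$$\mathbb E_i|R'_i|^2\le C\epsilon^2(r_i^2+\epsilon^2),\qquad|R''_i|\le C(\epsilon r_i^3+\epsilon^2r_i+\epsilon^3).$$

### C.2 PROOF OF PROPOSITION 4.2

Start at time $k\ge k_1$, with $y_k=y_*$ if $\tau\le k$. For $i\ge\tau$, continue the recursion (19) with $R'_i=R''_i=0$. By Proposition 4.1, for all $i\ge k$,

$$\|R'_i\|_{L^2}\le C\epsilon^{3/2},\qquad\|R''_i\|_{L^2}\le C\epsilon^{5/2}.$$

Divide the steps after $k$ into blocks of length $m=\lceil1/\epsilon\rceil$, and put $h=m\epsilon^2\asymp\epsilon$. We construct a Brownian motion $W$ whose increment $\Delta W_l$ over $[lh,(l+1)h]$ satisfies

$$\Big\|\epsilon\sum_{i\in\text{block }l}\xi_i-\Pi\Delta W_l\Big\|_{L^2}\le C\epsilon.\tag{20}$$

For (2), take $W_s=\epsilon(B_{k+s/\epsilon^2}-B_k)$. For (1), we use Theorem 1 of Bonis (2020). It states that for i.i.d. centered vectors with identity covariance and finite fourth moment, the normalized sum of $m$ terms is within $C/\sqrt m$ of the standard Gaussian in quadratic Wasserstein distance. Apply this in the range of $\Pi$, and sample the Brownian path over the block conditionally on its projected increment. Do this independently for each block, and independently of the past at time $k$.

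Let $Y$ solve (4) with this $W$ and with $Y_0=\hat z_k$. Within a block, both $y$ and $Y$ move by $O(\sqrt\epsilon)$ in $L^2$. Put $\bar y_l=y_{k+lm}$, and freeze the coefficients of (19) at the start of each block. This gives

$$\bar y_{l+1}=\bar y_l+h\,b(\bar y_l)-f(\bar y_l)\Delta W_l+\mathcal M_l+\mathcal D_l.$$

The term $\mathcal M_l$ is centered given the earlier blocks. It collects $\sum R'_i$, the sum $-\epsilon\sum(f(y_i)-f(\bar y_l))\xi_i$, and the coupling error from (20). Each of these is $O(\epsilon)$ in $L^2$. The term $\mathcal D_l$ collects $\sum R''_i$ and $\epsilon^2\sum(b(y_i)-b(\bar y_l))$, so it is $O(\epsilon^{3/2})$ in $L^2$.

The sequence $Y_{lh}$ satisfies a recursion of the same form, with the same bounds. Since $b$ and $f$ are Lipschitz, $u_l=\mathbb E|\bar y_l-Y_{lh}|^2$ satisfies

$$u_{l+1}\le(1+C\epsilon)u_l+C\epsilon^{3/2}\sqrt{u_l}+C\epsilon^2\le(1+C'\epsilon)u_l+C'\epsilon^2.$$

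As $u_0\le C\epsilon$, we get $u_l\le C\epsilon e^{Clh}$. A final incomplete block adds $O(\sqrt\epsilon)$ in $L^2$. Hence

$$\|y_{k+j}-Y_{j\epsilon^2}\|_{L^2}\le C\sqrt\epsilon\,e^{C_1j\epsilon^2}.$$

On $\{\tau>k+j\}$ we have $|y_{k+j}-\hat z_{k+j}|\le Cr_{k+j}$. On the complement, $|\hat z_{k+j}-Y_{j\epsilon^2}|\le\operatorname{diam}\Gamma_\#$. The claim now follows from Proposition 4.1. $\square$

### C.3 PROOF OF THEOREM 2.1(c)

Constants may now depend on $\underline\gamma$. The function $\operatorname{Tr}(H\Sigma)$ is non-negative, homogeneous and Lipschitz on $\Gamma_\#$. Its $\nu$-integral is positive, because the angular marginal of $\nu$ has full support.

Since $|x_0|^2/\eta\ge\sqrt{\underline\gamma}/\epsilon$, there is $c'>0$ such that $p_{k+1}=o(\epsilon^2)$ for $k\le e^{c'/\epsilon}$. Take $T$ large and $\epsilon$ small. By (11), $\int\operatorname{Tr}(H\Sigma)\,\mathrm d\pi_k\ge c$ throughout the window $t_*+(T-1)\epsilon^{-2}\le k\le e^{c'/\epsilon}$.

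For $k<\tau$ in this window, $c|\nabla L(z_k)|^2\le\ell(z_k)\le Cr_k^2$. Expanding $\ell$ by (18) gives

$$\mathbb E_k\ell(z_{k+1})\ge(1-C\epsilon)\ell(z_k)+\tfrac12\epsilon^2\operatorname{Tr}(H\Sigma)(\hat z_k)-C(\epsilon^2r_k+\epsilon^3).$$

As $\ell$ is bounded, $v_k=\mathbb E[\ell(z_k);\tau>k]\ge0$ satisfies $v_{k+1}\ge(1-C\epsilon)v_k+c\epsilon^2$ in the window. After $\lceil1/\epsilon\rceil$ steps, $v_k\ge c\epsilon$. So for $t$ as in the theorem, Hölder's inequality and Proposition 4.1 give

$$c\epsilon\le\mathbb E[r_t^2;\tau>t]\le\mathbb E[r_t;\tau>t]^{4/5}(C\epsilon^3)^{1/5}.$$

Thus $\mathbb E[r_t;\tau>t]\ge c\sqrt\epsilon$.

Finally, let $\varphi(z)=\min\{1,\inf_{y\in\Gamma}|z-y|\}$. This test function is $1$-Lipschitz and vanishes on the support of $\nu$. Since $\Phi$ is $C^1$ and fixes $\Gamma$, we have $\varphi(z_t)\ge cr_t$ on $\{\tau>t\}$. Therefore

$$\operatorname{dist}(\operatorname{Law}(z_t),\nu)\ge\mathbb E\varphi(z_t)\ge c\sqrt\epsilon=c(\eta\lambda)^{1/4}.\qquad\square$$
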